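# A Queue at Every Hop: Delay Lower Bounds for Datacenter Control with Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Xie showed that in an acyclic network with fixed routes and Poisson arrivals, flows of size $x$ can cross $d$ hops with mean delay $O(xd/\varepsilon)$, apart from a term due to time slotting. Here $\varepsilon$ is the gap to capacity. We prove a converse for controllers whose information takes time to travel. Each queue may know everything about the sources upstream of it, but it learns of other arrivals only after a latency $\tau$.

On a butterfly of any radix, with uniform traffic and $\varepsilon\le 1/2$, every such policy has mean delay
$$\Omega\Big(\min\big\{\tau,\ d\sqrt{x\tau},\ x\varepsilon^{-2}\log(1+\varepsilon d)\big\}\Big).$$
For $\tau\ge x/\varepsilon^2$ and $d\le1/\varepsilon$ this is $\Omega(xd/\varepsilon)$. The bound also holds on a fat-tree with uniformly random routes, for every protocol whose messages travel on the links.

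We also find the sharp constant. In unique-path networks with large fan-in, heavy traffic and long latency, the byte-weighted mean delay is at least $1/2-o(1)$ times the product-form baseline. First-in-first-out service attains the factor $1/2$ asymptotically on butterflies of large radix. Our bounds say nothing about a controller with zero latency.

## 1. Introduction

A datacenter has one operator, who can hand all transmission decisions to a central controller. Fastpass [13] and Flowtune [14] are built this way. Shah and Xie [17] asked how small a delay such a controller can deliver. For Poisson arrivals on an acyclic network, they gave a policy under which a flow of size $x$ on a route of $d$ hops has mean delay $O(xd/\varepsilon+d)$, where $\varepsilon$ is the gap to capacity on the route. The additive term comes from time slotting. The main term, called the *baseline*, is the delay of a product-form network, in which a flow waits in a congested queue at every hop.

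It is not clear that a controlled network must pay for every hop. A controller can pipeline a flow and hold data at its source. It can also order upstream transmissions so that downstream queues receive smooth traffic. The classical lower bounds charge for only one congested queue.

We account for the fact that control information travels no faster than data. A switch can know about the arrivals upstream of it by the time their data reaches it. It learns of other arrivals later, after some latency $\tau$. Under this restriction we show that the baseline has the optimal order on butterflies and fat-trees with uniform traffic at load at least $1/2$, whenever $x\le\varepsilon^2\tau$ and $d\le 1/\varepsilon$.

### 1.1 Related Work

**Baseline performance:** Networks of symmetric queues, such as preemptive last-come-first-serve (LCFS-PR), have a product-form distribution [9]. Harrison et al. [8] proposed product-form performance as a benchmark for resource sharing. Shah, Walton and Zhong [16] attained it in switched networks by emulation, and Walton [19] studied the corresponding route delays. Shah and Xie [17] attained it for variable flow sizes with both congestion control and scheduling. As a converse they observe that one queue already forces a delay of order $x/\varepsilon$.

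**Lower bounds for packet networks:** The closest work is that of Stamoulis and Tsitsiklis [18] on hypercubes and butterflies with Poisson arrivals and unit packets. They bound the delay of greedy routing above by $O(d/\varepsilon)$ and below by $\Omega(d+1/\varepsilon)$. Mitzenmacher [12] sharpened the lower bound by comparison with a system in which a packet joins all queues on its route at once. That comparison loses a factor of the order of the route length. We start from the same comparison and remove the loss. The approximation of each hop by an independent queue goes back to Kleinrock [10]. To our knowledge, it has not been shown to be a lower bound for policies that may idle, reorder and pipeline.

**Delayed information:** Stale information has been studied for its effect on wireless throughput [20] and on consensus dynamics [2]. Goyal et al. [6] argue that end-to-end feedback is too slow for short datacenter flows. For a single lost-sales inventory, Goldberg et al. [5] prove that an open-loop policy is nearly optimal when the lead time is long. Theorem 3.2 is a network statement in the same spirit.

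**Differential privacy:** We use the exponential mechanism of McSherry and Talwar [11]. We also borrow from adaptive data analysis [3, 4] the principle that a private choice is almost independent of the data it protects.

### 1.2 Our Approach

Let $Q_v$ be the backlog at a queue $v$. Let $U_v$ be the data held upstream that will pass through $v$. For every look-back time $y$,
$$Q_v(t)\ \ge\ \big[\text{work for } v\text{ entering the network in }(t-y,t]\ -\ y\big]+U_v(t-y)-U_v(t).$$
Maximizing the bracket over $y$ gives the workload of an M/G/1 queue. If $y$ were independent of $U_v$, the last two terms would cancel on average. But $U_v$ is typically about $d$ times larger than $Q_v$, so even a weak dependence can destroy the bound.

We choose $y$ at random, by a rule that nearly maximizes the bracket. The rule is differentially private with respect to everything that any one upstream node knows about recent arrivals. The privacy loss decays geometrically with that node's distance from $v$, down to a floor set by the size of one flow. Summing over $v$ then loses a constant factor in place of $d$.

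### 1.3 Our Contributions

1. On the uniformly loaded butterfly we prove a lower bound for every radix, depth and latency, and every load at least $1/2$ (Theorem 3.1).
2. On unique-path networks with large fan-in, heavy traffic and long latency, we show that the byte-weighted baseline can be improved by at most a factor $2+o(1)$ (Theorem 3.2). The factor is sharp (Proposition 3.3).
3. At long latency we match Theorem 3.1 for all $d$ by a policy that looks ahead at upstream arrivals. Online policies match it when $d\le1/\varepsilon$, and when $d\ge\varepsilon^{-1-\gamma}$ for a fixed $\gamma>0$ (Theorem 3.4).

### 1.4 Organization

Section 2 gives the model and Section 3 the results. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 discusses what remains open.

## 2. Model and Notation

### 2.1 Network Dynamics

There are $N$ nodes, each a queue of unit capacity. A route $j$ is a sequence of at most $d$ nodes, the first of which is its *source*. We draw an edge $u\to v$, and call $u$ a *parent* of $v$, if some route visits $v$ immediately after $u$. The resulting graph is acyclic. Let $\mathrm{An}(v)$ be the set of nodes with a directed path to $v$, including $v$.

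Flows of type $(j,x)$ have route $j$ and size $x\le\bar x$. There are finitely many types. They arrive from time $0$ as independent Poisson processes of rates $\lambda_{j,x}$. Put
$$\rho_v=\sum_{(j,x):\,v\in j}\lambda_{j,x}x,\qquad \varepsilon_v=1-\rho_v>0,\qquad \sigma_v^2=\sum_{(j,x):\,v\in j}\lambda_{j,x}x^2 .$$

A *policy* specifies the nondecreasing amount $S_{f,v}(t)$ of each flow $f$ that node $v$ has transmitted by time $t$. A node transmits at total rate at most one, and only data that it has received. A source receives the whole flow when it arrives. Data is divisible and buffers are unlimited. Idling, pipelining and holding data at the source are all allowed, so congestion control and slotted packet scheduling are special cases.

### 2.2 Control Latency

All nodes share a random seed that is independent of the arrivals.

**Definition 2.1 (Latency).** Let $\mathcal F_v(t)$ be the $\sigma$-field generated by

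- the seed;
- all arrivals up to time $t-\tau$;
- all arrivals, at any time, of flows whose source is in $\mathrm{An}(v)$.

A policy *has latency* $\tau\in(0,\infty]$ if every $S_{f,v}(t)$ is $\mathcal F_v(t)$-measurable. It is *online* if it also makes no use of future arrivals.

A policy with latency $\tau$ also has every smaller latency. The definition covers a central controller with round-trip time $\tau$, working together with switches that react instantly to their buffers and to arbitrary packet headers. Allowing future upstream arrivals only strengthens the lower bounds.

LCFS-PR has latency $\infty$. So does its slotted emulation in [17], which on Poisson input attains their delay bound by itself [17, Theorem 3.4]. Their congestion control stage uses instantaneous global information and is not covered.

### 2.3 Topologies

A network is *unique-path* if any two nodes are joined by at most one directed path. Then $\mathrm{An}(v)$ is a tree rooted at $v$. For $u\in\mathrm{An}(v)$, let $r(u,v)$ be the distance from $u$ to $v$, and let
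$$w(u,v)=\sigma_v^{-2}\sum_{(j,x):\,u,v\in j}\lambda_{j,x}x^2 .$$

**Definition 2.2 (Mixing).** A node $v$ with $\sigma_v>0$ is *$s$-mixing* if $w(u,v)\le s^{r(u,v)}$ for all $u\in\mathrm{An}(v)$.

The *butterfly* $\mathcal B(k,d)$ has one route for each pair $a,b\in\{1,\dots,k\}^{d-1}$. At level $i=0,\dots,d-1$ this route visits the node $(i;b_1,\dots,b_i,a_{i+1},\dots,a_{d-1})$. Under *uniform traffic* all flows have size $x$, all routes have the same rate, and every node has load $\rho=1-\varepsilon$. This network is unique-path, and $w(u,v)=k^{-r(u,v)}$.

**Remark 2.3 (Fat-trees).** Consider a fat-tree with $k^{d-1}$ hosts and $d-1$ levels of switches, each switch having $k$ downward ports and, below the top, $k$ upward ports. Each flow goes through a uniformly random top switch to a uniformly random host. The first $d$ links of the routes form $\mathcal B(k,d)$. The remaining route choices can be treated as part of the seed.

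Suppose each link has propagation delay $\ell$ and all control messages travel on the links. A switch at height $i$ is $i$ links from the hosts below it, and at least $i+2$ links from every other host. Set its clock back by $i\ell$. Then data moves upward without propagation delay, and news from other hosts is at least $2\ell$ late. Hence every protocol, centralized or not, induces a policy of latency $2\ell$ on $\mathcal B(k,d)$. Our lower bounds apply to its delay net of propagation.

### 2.4 Notation

As in [17], $D^{(j,x)}$ is the limit superior of the sample mean of the delays of type-$(j,x)$ flows. The byte-weighted delay is
$$\mathcal D=\sum_{(j,x)}\lambda_{j,x}\,x\,D^{(j,x)} .$$
LCFS-PR gives the baseline $D^{(j,x)}=\sum_{v\in j}x/\varepsilon_v$ [9, 17], for which
$$\mathcal D_{\rm base}=\sum_v\sigma_v^2/\varepsilon_v .$$
On the butterfly, $\bar D$ is the average of $D^{(j,x)}$ over routes, so $\mathcal D=(N\rho/d)\bar D$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

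## 3. Main Results

**Theorem 3.1.** *Let $k\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$. On $\mathcal B(k,d)$ with uniform traffic, every policy with latency $\tau$ satisfies*
$$\bar D\ \ge\ c\,\min\Big\{\tau,\ d\sqrt{x\tau},\ \frac{x\log(1+\varepsilon d)}{\varepsilon^2}\Big\}\qquad\text{with probability }1.$$
*In particular, $\bar D\ge c\,xd/\varepsilon$ if $\tau\ge x/\varepsilon^2$ and $d\le1/\varepsilon$.*

For any fixed $\tau>0$, all small enough sizes satisfy $\tau\ge x/\varepsilon^2$. So when $d\le1/\varepsilon$, a guarantee $D^{(j,x)}\le Kx$ that is valid for all flow sizes needs $K\ge cd/\varepsilon$, however small the latency is.

The next theorem allows unequal sizes, loads and route lengths, and it identifies the constant.

**Theorem 3.2.** *For every $\delta>0$ there is an $s\in(0,1/2]$ with the following property. In a unique-path network, let $\mathcal V_0$ be any set of $s$-mixing nodes $v$ that satisfy*
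$$d\bar x\le s\,\frac{\sigma_v^2}{\varepsilon_v}\qquad\text{and}\qquad\tau\ge\frac{\sigma_v^2}{s\,\varepsilon_v^2}.\tag{3.1}$$
*Then every policy with latency $\tau$ satisfies*
$$\mathcal D\ \ge\ \Big(\frac12-\delta\Big)\sum_{v\in\mathcal V_0}\frac{\sigma_v^2}{\varepsilon_v}\qquad\text{with probability }1.$$

The quantity $\sigma_v^2/(2\varepsilon_v)$ is the mean workload of an isolated M/G/1 queue fed with the traffic of $v$. If every node qualifies, the conclusion is $\mathcal D\ge(\frac12-\delta)\mathcal D_{\rm base}$. On the butterfly it gives
$$\bar D\ge\Big(\frac12-o(1)\Big)\frac{xd}{\varepsilon}\qquad\text{as }k\to\infty,\quad\varepsilon d\to0,\quad\varepsilon^2\tau/x\to\infty .$$

The constant is sharp for every $d$. This follows from the folklore Poisson limit behind Kleinrock's approximation, which we prove for completeness.

**Proposition 3.3.** *Fix $d$ and $\varepsilon$. On $\mathcal B(k,d)$ with uniform traffic, store-and-forward first-in-first-out (FIFO) service has $\bar D\to\frac{1+\varepsilon}{2}\cdot\frac{xd}{\varepsilon}$ as $k\to\infty$.*

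The last term in Theorem 3.1 also has the right order.

**Theorem 3.4.** *Consider an acyclic network with $\rho_v\le1-\varepsilon$ for all $v$, where $0<\varepsilon\le1/2$.*

*(a) There is a policy with latency $\infty$, which uses future upstream arrivals, such that $D^{(j,x)}\le Cx\varepsilon^{-2}\log(1+\varepsilon d)$ for every type, with probability 1.*

*(b) If all flows have the same size $x$, there is an online policy with latency $\infty$ such that $D^{(j,x)}\le Cx\varepsilon^{-2}\log(d/\varepsilon)$ for every route, with probability 1.*

Thus for $\tau\ge x\varepsilon^{-2}\log(e+\varepsilon d)$, the optimal delay on the butterfly under Definition 2.1 is $\Theta(x\varepsilon^{-2}\log(1+\varepsilon d))$. Among online policies, LCFS-PR attains this order for $d\le1/\varepsilon$. Part (b) attains it for $d\ge\varepsilon^{-1-\gamma}$, with a constant depending on $\gamma>0$.

## 4. Lower Bounds: A Private Look-Back Rule

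Throughout this section the network is unique-path and the policy has latency $\tau$.

### 4.1 The Rule

Fix an $s$-mixing node $v$, with $s\le1/2$. Write $A_v(t',t]$ for the total size of the flows through $v$ that enter the network in $(t',t]$. A *look-back rule* for $v$ has the following parameters:

- a finite horizon $T\le\tau$, divided into $n$ steps of length $h=T/n$;
- weights $\gamma_0,\dots,\gamma_n>0$;
- numbers $\eta>0$ and $B\ge1$.

For $r\ge1$ put
$$y_r=B\sigma_v\sqrt T\,s^{r/8},\qquad \theta_r=2y_r+\bar x .$$

Fix $t\ge T$. For $u\in\mathrm{An}(v)$ and $0\le i\le n$, consider the flows through both $u$ and $v$ that arrive in $(t-ih,t]$. Let $X_u(i)$ be their total size minus its mean. Define $Y_u(i)$ in the same way, counting only flows with source $u$. Since paths are unique,
$$X_u(i)=Y_u(i)+\sum_{u'\to u}X_{u'}(i).$$

We define a clipped version of this recursion, working from the leaves of $\mathrm{An}(v)$ toward $v$. For $u\ne v$ and $r=r(u,v)$, let $Z_u(i)$ be the point of $[-\theta_r,\theta_r]$ nearest to $Y_u(i)+\sum_{u'\to u}Z_{u'}(i)$. At $v$ we take the same sum without clipping. The rule gives the look-back time $ih$ the probability
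$$\pi_i(t)=\frac{\gamma_i e^{\eta Z_v(i)}}{\sum_{l=0}^n\gamma_l e^{\eta Z_v(l)}} .$$

The following quantities do not depend on $t$:
$$p_i=\mathbb E\,\pi_i(t),\qquad p=1-p_0,\qquad g_v=\mathbb E\sum_{i=0}^n\pi_i(t)\big(A_v(t-ih,t]-ih\big).$$
We call $g_v$ the *gain* of the rule. Its *loss at distance $r$* is
$$\kappa_{v,r}=\min\{1,\ 2p\sinh(4\eta\theta_r)\}.$$

Let $G$ be the event that $Z_v(i)=X_v(i)$ for all $i$. The first lemma shows that clipping rarely has any effect.

**Lemma 4.1.** $\mathbb P(G^c)\le4\sqrt s\,B^{-4}$.

*Proof.* Fix $u$ at distance $r\ge1$. As a function of the continuous look-back time in $[0,T]$, $X_u$ is a centered compound Poisson process. Its jumps are at most $\bar x$, and its final variance is $w(u,v)\sigma_v^2T$. By Kolmogorov's inequality, $|X_u|$ exceeds $y_r$ with probability at most $w(u,v)\sigma_v^2T/y_r^2$.

When it first does so, $|X_u|\le y_r+\bar x$. To exceed $\theta_r$ it must then move by more than $y_r$ again. The strong Markov property gives
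$$\mathbb P\big(\sup|X_u|>\theta_r\big)\le\big(w(u,v)\sigma_v^2T/y_r^2\big)^2=w(u,v)^2B^{-4}s^{-r/2}.$$

A route through $v$ contains at most one node at distance $r$ upstream of $v$. So the shares $w(u,v)$ at distance $r$ sum to at most 1, and their squares sum to at most $s^r$. If no threshold is exceeded, then $Z_u=X_u$ for every $u$, by induction from the leaves. Therefore $\mathbb P(G^c)\le B^{-4}\sum_{r\ge1}s^{r/2}\le4\sqrt sB^{-4}$. ∎

Since $T\le\tau$, the policy has latency $T$. While $v$ is fixed, we define $\mathcal F_u(t)$ with $T$ in place of $\tau$, and we write $\hat\pi_{u,i}(t)=\mathbb E[\pi_i(t)\mid\mathcal F_u(t)]$. The second lemma limits how well an upstream node can predict the look-back time.

**Lemma 4.2.** *Let $r=r(u,v)\ge1$. There are constants $\nu_0,\dots,\nu_n\ge0$ such that $\hat\pi_{u,i}(t)\ge\nu_i$ for all $i$ and $t\ge T$, and $\sum_i\nu_i\ge1-\kappa_{v,r}$.*

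*Proof.* Split the arrivals in $(t-T,t]$ into $\omega_{\rm in}$, those with source in $\mathrm{An}(u)$, and $\omega_{\rm out}$, the rest. Then $\omega_{\rm in}$ is $\mathcal F_u(t)$-measurable, and $\omega_{\rm out}$ is independent of $\mathcal F_u(t)$. So $\hat\pi_{u,i}(t)$ is obtained from $\pi_i(t)$ by integrating out $\omega_{\rm out}$.

Because $\mathrm{An}(v)$ is a tree, $\omega_{\rm in}$ affects $Z_v(i)$ only through $Z_u(i)\in[-\theta_r,\theta_r]$. Clipping is 1-Lipschitz, so an arbitrary change of $\omega_{\rm in}$ moves each $Z_v(i)$ by at most $2\theta_r$. Each $\pi_i$ then changes by a factor of at most $e^{\alpha}$, where $\alpha=4\eta\theta_r$. It follows that
$$e^{-\alpha}p_i\le\hat\pi_{u,i}(t)\le e^{\alpha}p_i .$$
Take $\nu_i=e^{-\alpha}p_i$ for $i\ge1$, and $\nu_0=\max\{0,1-e^{\alpha}p\}$. Their sum is nonnegative and at least $1-2p\sinh\alpha$. ∎

### 4.2 A Backlog Inequality

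Let $Q_u(t)$ be the amount of data stored at $u$, and let $Q=\sum_uQ_u$. Let $Q_{u,v}(t)$ be the part of $Q_u(t)$ that belongs to flows through $v$. It is $\mathcal F_u(t)$-measurable, since $u$ knows everything that its parents know.

We assume neither stationarity nor any moment bound on the backlog. The next lemma takes the place of such assumptions.

**Lemma 4.3.** *Almost surely, $\limsup_t t^{-1}\int_0^tQ\le\mathcal D$. Almost surely on $\{\mathcal D<\infty\}$, we have $Q(t)=O(\sqrt t)$, and for each $u\in\mathrm{An}(v)$ and each $i$ the process*
$$\xi(t)=\big(\pi_i(t)-\hat\pi_{u,i}(t)\big)\,Q_{u,v}(t-ih)$$
*satisfies $M^{-1}\int_T^{(M+1)T}\xi\to0$ as the integer $M\to\infty$.*

*Proof.* The integral $\int_0^tQ$ is at most the sum of size times delay over the flows that arrive by time $t$. With the law of large numbers for the arrivals, this proves the first claim.

Now work on $\{\mathcal D<\infty\}$. The total backlog is $O(t)$ and decreases at rate at most $N$. Hence
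$$\frac{Q(t)^2}{2N}\le\int_t^{t+Q(t)/N}Q=O(t),$$
which proves the second claim. Similarly $Q(t)\le NT+T^{-1}\int_t^{t+T}Q$, so
$$\sum_{m=0}^{M}Q(t'+mT)=O(M)\quad\text{uniformly in }t'\in[0,2T].\tag{4.1}$$

Fix $t_0\in[0,T)$ and put $t_m=t_0+mT$. For $m\ge1$, the variable $\xi(t_m)$ has conditional mean zero given $\mathcal F_u(t_m)$. It is $\mathcal F_u(t_{m+1})$-measurable, because that $\sigma$-field contains all arrivals up to $t_m$. It is square integrable, because it is bounded by the total size of those arrivals.

These variables are therefore martingale differences, with conditional variances at most $Q(t_m-ih)^2$. By the second claim, (4.1) and summation by parts,
$$\sum_m\frac{Q(t_m-ih)^2}{m^2}=O\Big(\sum_m\frac{Q(t_m-ih)}{m^{3/2}}\Big)<\infty .$$
The martingale strong law [7, Theorem 2.18] states that averages of martingale differences tend to zero almost surely on the event where the conditional variances, divided by $m^2$, are summable. So $M^{-1}\sum_{m=1}^M\xi(t_m)\to0$.

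By (4.1), on each sample path these averages are bounded uniformly in $t_0$. Fubini's theorem and bounded convergence let us integrate over $t_0$, which gives the last claim. ∎

**Proposition 4.4.** *Give each node $v$ of a set $\mathcal V_0$ a look-back rule, and let $\kappa_r=\max_{v\in\mathcal V_0}\kappa_{v,r}$. Then, with probability 1,*
$$\Big(1+\sum_{r=1}^{d-1}\kappa_r\Big)\,\mathcal D\ \ge\ \sum_{v\in\mathcal V_0}g_v .$$

*Proof.* We may work on $\{\mathcal D<\infty\}$. Fix $v\in\mathcal V_0$, and let $U_v=\sum_{u}Q_{u,v}$, where $u$ ranges over $\mathrm{An}(v)\setminus\{v\}$. The work for $v$ that is present in the network is $Q_v+U_v$. It is removed at rate at most one, so
$$Q_v(t)+U_v(t)\ \ge\ A_v(t-ih,t]-ih+U_v(t-ih).$$
Multiply by $\pi_i(t)$ and sum over $i$:
$$Q_v(t)+\sum_uQ_{u,v}(t)\ \ge\ \sum_i\pi_i(t)\big(A_v(t-ih,t]-ih\big)+\sum_u\sum_i\pi_i(t)\,Q_{u,v}(t-ih).\tag{4.2}$$

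Write $\langle\cdot\rangle$ for the time average over $[T,(M+1)T]$, and let $M\to\infty$. The first sum on the right of (4.2) is an integrable stationary process with a finite range of dependence. Its average tends to $g_v$.

In the second sum, Lemma 4.3 lets us replace $\pi_i$ by $\hat\pi_{u,i}$, and Lemma 4.2 bounds this below by $\nu_i$. A bounded time shift changes $\langle Q_{u,v}\rangle$ by $o(1)$, since $Q(t)=O(\sqrt t)$. Hence
$$\langle Q_v\rangle+\sum_u\kappa_{v,r(u,v)}\langle Q_{u,v}\rangle\ \ge\ g_v-o(1).$$
For the same reason, this inequality holds for averages over $[0,t]$ as $t\to\infty$.

Now sum over $v$. A unit of data stored at $u$ is counted in $Q_{u,v}$ for at most one $v$ at each distance $r\le d-1$, and for no $v$ farther away. The left sides therefore sum to at most $(1+\sum_{r<d}\kappa_r)\langle Q\rangle$. The first claim of Lemma 4.3 completes the proof. ∎

### 4.3 The Butterfly

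*Proof of Theorem 3.1.* Rescale time so that $x=1$. Every delay is at least 1, so we may assume $\tau\ge1$. Every node is $\frac12$-mixing, and $\sigma_v^2=\rho\le1$.

Fix a finite $T\in[1,\tau]$. We use a rule with $n=1$ and
$$\eta=\max\{4\varepsilon,T^{-1/2}\}\le2 .$$
Put $z=\eta^2T\ge1$. Let $A=A_v(t-T,t]$, which is Poisson with mean $\rho T$, and let $X=A-\rho T$. There is a universal $C_0$ such that
$$\mathbb Ee^{4\eta X}=\exp\big(\rho T(e^{4\eta}-1-4\eta)\big)\le e^{C_0z}.$$
Put $q=e^{-C_0z/2}/32$, and choose
$$\gamma_0=1,\qquad\gamma_1=q/\mathbb Ee^{\eta X},\qquad B=8/\sqrt q .$$

**The gain.** Let $\psi=\gamma_1e^{\eta X}$, so that $\mathbb E\psi=q$. Since $\mathbb Ee^{\eta X}\ge1$, we have $\|\psi^2\|_2\le q^2e^{C_0z/2}=q/32$. On $G$ we have $\pi_1=\psi/(1+\psi)$, and this fraction always differs from $\psi$ by at most $\psi^2$. Lemma 4.1 gives $\mathbb P(G^c)^{1/2}\le q/32$. Therefore
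$$\|\pi_1-\psi\|_2\le q/16,\qquad p\le2q .$$

Under the probability measure with density $\psi/q$, the variable $A$ is Poisson with mean $\rho Te^\eta$. Hence
$$\mathbb E[\psi(A-T)]=qT(\rho e^\eta-1)\ge qT(\rho\eta-\varepsilon)\ge q\eta T/4 .$$
Also $\|A-T\|_2\le\sqrt T+\varepsilon T\le2\eta T$. By Cauchy–Schwarz,
$$g_v=\mathbb E[\pi_1(A-T)]\ge q\eta T/8 .$$

**The loss.** If $\eta y_r\ge1$, then $\kappa_r\le1\le\eta y_r$. Otherwise $4\eta\theta_r\le16$, so $\kappa_r\le Cq\eta(2y_r+1)$. In both cases $\kappa_r\le C(\eta y_r+q\eta)$. Since $\sum_r\eta y_r\le CB\sqrt z$,
$$1+\sum_{r<d}\kappa_r\le C\big(\sqrt{z/q}+q\eta d\big).$$

Proposition 4.4 and the identity $\mathcal D=(N\rho/d)\bar D$ now give
$$\bar D\ \ge\ \frac{c\,d\,q\,\eta T}{\sqrt{z/q}+q\eta d}\ \ge\ c\,T\min\big\{1,\ d\eta\,e^{-C_1\eta^2T}\big\}\tag{4.3}$$
for a universal $C_1\ge1$.

**The horizon.** First take $T=\min\{\tau,\varepsilon^{-2}\}$. Then $\eta^2T\le16$ and $\eta T\ge\sqrt T$, so (4.3) gives $\bar D\ge c\min\{T,d\sqrt T\}$. This proves the theorem if $\tau\le\varepsilon^{-2}$. It also proves it if $\log(\varepsilon d)\le16C_1$, because then $\log(1+\varepsilon d)\le C\min\{1,\varepsilon d\}$.

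In the remaining case take
$$T=\min\Big\{\tau,\ \frac{\log(\varepsilon d)}{16C_1\varepsilon^2}\Big\}\ge\varepsilon^{-2}.$$
Then $\eta=4\varepsilon$ and $d\eta e^{-C_1\eta^2T}\ge4$. So (4.3) gives $\bar D\ge cT$, as required. ∎

### 4.4 The Sharp Constant

*Proof of Theorem 3.2.* We may assume $\delta<1/2$. Let $W$ be a standard Brownian motion. The variable $\sup_{y\ge0}(W(y)-y)$ is exponential with mean $1/2$. We can therefore choose $L$, $n$ and $\Lambda$, depending only on $\delta$, such that
$$\mathbb E\max_{0\le i\le n}\big(W(iL/n)-iL/n\big)\ge\frac12-\frac\delta4,\qquad\frac{\log(n+1)}{\Lambda}\le\frac\delta4.\tag{4.4}$$

Let $s\le\min\{1/2,1/L\}$. For $v\in\mathcal V_0$ put $\ell_v=\sigma_v^2/\varepsilon_v$, and use the rule
$$T=L\sigma_v^2/\varepsilon_v^2,\qquad\eta=\Lambda/\ell_v,\qquad\gamma_i=e^{-\eta\varepsilon_vih},\qquad B=1 .$$
By (3.1), $T\le\tau$ and $\bar x/\ell_v\le s/d$. Below, $o(1)$ denotes a quantity that tends to zero as $s\to0$ with $\delta$ fixed, uniformly over networks and nodes.

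**The gain.** Put $R_i=A_v(t-ih,t]-ih=X_v(i)-\varepsilon_vih$. On $G$, the probability $\pi_i$ is proportional to $e^{\eta R_i}$. The entropy of $\pi$ is at most $\log(n+1)$, so on $G$
$$\sum_i\pi_iR_i\ \ge\ \max_iR_i-\eta^{-1}\log(n+1).$$
Off $G$, the sum falls short of $\max_iR_i$ by at most $2\max_i|R_i|$. Doob's inequality gives $\|\max_i|R_i|\|_2\le(2\sqrt L+L)\ell_v$. By Lemma 4.1 and Cauchy–Schwarz,
$$g_v/\ell_v\ \ge\ \mathbb E\max_iR_i/\ell_v-\delta/4-o(1).$$

The vector $(R_i/\ell_v)_i$ has the same mean and covariance as the Brownian vector in (4.4). Its random part is compound Poisson with jumps at most $s$. The central limit theorem and the $L^2$ bound above show that the two expected maxima differ by $o(1)$. Thus $g_v\ge(\frac12-\frac\delta2-o(1))\ell_v$.

**The loss.** We have $\eta\theta_r\le2\Lambda\sqrt L\,s^{r/8}+\Lambda s/d$. These bounds sum to $o(1)$ over $1\le r<d$. Hence $\sum_{r<d}\kappa_r=o(1)$.

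For $s$ small enough, Proposition 4.4 gives the theorem. ∎

## 5. Upper Bounds: Scheduling without Feedback

### 5.1 First-In-First-Out

*Proof of Proposition 3.3.* Take $x=1$. Loynes' construction [1], applied level by level, gives a stationary ergodic regime, and the initially empty network couples with it. We work in that regime.

Let $V_v$ be the remaining work of the flows that have fully reached $v$. Among the flows through $v$ that have entered the network, let $I_v$ count those that have not fully reached $v$. Let $J_v$ count those that have not fully left it. Then $J_v\le V_v+I_v+1$, and
$$V_v(0)+I_v(0)=\sup_{t\ge0}\big\{A_v(-t,0]+I_v(-t)-t\big\}.\tag{5.1}$$

We show by induction on the level that every moment of $I_v$, $V_v$ and $J_v$ is bounded uniformly in $k$. At level 0 we have $I_v=0$. At level $i\ge1$, upstream service does not depend on the digit $b_i$ of any flow. Given the counts $J_u$ of the $k$ parents, $I_v$ is therefore binomial with parameters $\sum_uJ_u$ and $1/k$. Its moments are bounded by the induction hypothesis.

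The function $A_v(-t,0]+I_v(-t)$ is nondecreasing in $t$, so restricting (5.1) to integers $t\ge1$ loses at most 1. For every $m$, Markov's inequality with a sufficiently high moment gives
$$\mathbb P\big(A_v(-t,0]+I_v(-t)-t+1>y\big)=O\big((t+y)^{-m}\big)\tag{5.2}$$
for $t\ge1$ and $y\ge0$, uniformly in $k$. A union bound over $t$ completes the induction.

By (5.2), the terms $t>t_0$ in (5.1) contribute an amount to $\mathbb EV_v(0)$ that vanishes as $t_0\to\infty$, uniformly in $k$. The other terms depend only on the input to $v$ during $[-t_0,0]$. At level 0 this input is Poisson. At higher levels it is the union of $k$ independent stationary streams of rate $\rho$ and spacing at least 1, each thinned with retention probability $1/k$. It therefore converges to a Poisson process of rate $\rho$.

By uniform integrability, $\mathbb EV_v(0)$ tends to the M/D/1 value $\rho/(2\varepsilon)$. Brumelle's formula [1] states that $\mathbb EV_v(0)=\rho\,\bar w+\rho/2$, where $\bar w$ is the mean wait at $v$. So $\bar w\to\rho/(2\varepsilon)$, and
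$$\bar D\to d\Big(1+\frac{\rho}{2\varepsilon}\Big)=\frac{d(1+\varepsilon)}{2\varepsilon}.\qquad∎$$

### 5.2 Rate-Capped Processor Sharing

In this subsection and the next, the seed supplies fictitious Poisson arrivals before time 0. They take part in all calculations but carry no data.

*Proof of Theorem 3.4(a).* Fix an integer $K\ge1$. Each node runs a virtual queue that serves each of the $m$ flows present at rate $1/\max\{K,m\}$. A flow enters the virtual queue of its source on arrival. If a flow of size $x$ leaves one virtual queue at time $t'$, it enters the next at time $t'-Kx$. Real transmissions equal virtual service.

This schedule is feasible. Service rates are at most $1/K$, so by any time $t\in[t'-Kx,t']$ the earlier node has sent at least $x-(t'-t)/K$ of the flow. The later node has sent at most that amount. The schedule at $v$ depends only on arrivals with source in $\mathrm{An}(v)$.

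Each virtual queue is symmetric, and we use three standard facts about such a queue with independent Poisson inputs [9, Section 3.3]:

- Its outputs are independent Poisson processes, one for each type.
- Its occupancy $m$ has the same law as with exponential sizes. Here that is the M/M/$K$ law with offered load $K\rho_v$.
- The mean sojourn of a flow of size $x$ is $x\,\mathbb Em/\rho_v$. Here this equals $x\big(K+\mathbb P(m\ge K)/\varepsilon_v\big)$.

Shifting each type by a constant preserves independence and the Poisson property. So these facts apply at every node, by induction in topological order.

The probability $\mathbb P(m\ge K)$ increases with the load. Let $P_K$ be its value at load $1-\varepsilon$. By ergodicity,
$$D^{(j,x)}\le x\big(K+dP_K/\varepsilon\big).$$
If $\varepsilon d<1$, take $K=1$. Otherwise take $K=\lceil2\varepsilon^{-2}\log(1+\varepsilon d)\rceil$, so that $K\varepsilon^2\ge1$. The M/M/$K$ normalizing sum is at least $e^{K(1-\varepsilon)}$, and Stirling's bound gives
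$$P_K\le\frac{e^{-K(1-\varepsilon)}(K(1-\varepsilon))^K}{\varepsilon\,K!}\le\frac{e^{-K\varepsilon^2/2}}{\varepsilon\sqrt{2\pi K}}\le\frac1{1+\varepsilon d}.$$
In both cases the stated bound follows. ∎

### 5.3 Batches with Retries

Reserving a little capacity for packets that fall behind is a familiar device in packet routing; see, for example, [15].

*Proof of Theorem 3.4(b).* Take $x=1$ and $H=\lceil8d/\varepsilon\rceil\ge16d$. For a large universal $C_2$, define frame lengths $T_m$ and capacity shares $\beta_m$ by
$$T_1=C_2\varepsilon^{-2}\log H,\quad\beta_1=1-\varepsilon/2,\qquad T_m=H^{2m}T_{m-1},\quad\beta_m=H^{1-m}\quad(m\ge2).$$
The shares sum to at most 1. Partition time into nested *$m$-frames* of length $T_m$, with a uniformly random alignment taken from the seed.

**The policy.** Consider an $m$-frame that ends at time $t'$. Its *batch* consists of the flows that arrived in it and were not delivered in rounds $1,\dots,m-1$. Round $m$ for this batch starts at time $t'+T_1+\dots+T_{m-1}$ and lasts $T_m$. At that start, all earlier rounds of these flows are over, and each flow lies wholly at one node.

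The nodes decide in topological order. A batch flow is *offered* to $v$ if it lies at $v$ or is accepted by the preceding node of its route. Node $v$ accepts all offered flows if they number at most $\beta_mT_m$, and otherwise accepts none. It transmits each accepted flow at rate $1/T_m$ throughout the round.

Rounds with the same $m$ are disjoint in time, so the capacities are respected. The policy is online and has latency $\infty$. A flow delivered in round $m$ has delay at most $3T_m$.

**Failure probabilities.** Let $\mu_m$ be the maximum over routes of the probability that a typical flow enters round $m$. A flow fails round $m$ only if some node of its route lies on the routes of more than $\beta_mT_m$ flows of the batch. For $m=1$, a Poisson tail bound gives $\mu_2\le de^{-c\varepsilon^2T_1}\le H^{-20}$.

For $m\ge2$, fix a node on the flow's route and split the count into two parts.

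- The flow's own $(m-1)$-frame contributes at most one plus a Poisson variable of mean $T_{m-1}$. This exceeds $\beta_mT_m/2=H^{m+1}T_{m-1}/2$ with probability at most $e^{-H^m}$.
- The other $(m-1)$-frames contribute a count of mean at most $\mu_mT_m$. Entry into round $m$ depends only on the arrivals in a flow's own $(m-1)$-frame. So this count is independent of the event that our flow enters round $m$.

Markov's inequality for the second part and a union bound over the route give
$$\mu_{m+1}\le de^{-H^m}+2dH^{m-1}\mu_m^2 .$$

Put $e_m=2^{m+2}+m+2$, so that $e_2=20$. For $m\ge2$ and $H\ge16$ we have $2e_m-m\ge e_{m+1}$ and $H^m\ge(e_{m+1}+1)\log H$. Since $d\le H/16$, induction gives $\mu_m\le H^{-e_m}$.

Finally, $T_m=H^{m(m+1)-2}T_1$, so $\mu_mT_m\le H^{-m}T_1$ for $m\ge2$. The mean delay on any route is at most $3\sum_{m\ge1}\mu_mT_m\le6T_1$. Under time shifts the arrivals are mixing and the frame alignment is ergodic, so their product is ergodic. The sample means therefore converge almost surely to the mean delays. ∎

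## 6. Discussion

On a uniformly loaded butterfly or fat-tree with $d\le1/\varepsilon$, our results show that no controller of latency $\tau\ge x/\varepsilon^2$ improves the order of the delay guaranteed by Shah and Xie. The threshold $x/\varepsilon^2$ is the relaxation time of one queue. With large radix, $\varepsilon d$ small and latency well above this threshold, the best possible improvement over LCFS-PR is a factor of two, and FIFO already obtains it.

Several questions remain. For $\tau<x/\varepsilon^2$, Theorem 3.1 still forces a delay of order $\min\{\tau,d\sqrt{x\tau}\}$, but we have no matching policy in that range. The bound vanishes at $\tau=0$, so it does not address the instantaneous controller of [17].

For online policies at long latency, our bounds differ by at most a factor $O(\log(1/\varepsilon))$, and only when $d$ is slightly larger than $1/\varepsilon$. For unequal flow sizes we do not know whether the factor $1/2$ can be attained by every type at once. Finally, routes are given to the controller, as they are in [17]. Our proofs do not cover a controller that also chooses paths.
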